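# On the Limits of Step Sizes in Matching Pursuit and Steepest Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Well-chosen step sizes accelerate gradient descent. We show that they cannot accelerate matching pursuit or steepest coordinate descent. For every large $\kappa$ we give a quadratic in four variables, with condition number of order $\kappa$, on which steepest coordinate descent needs $\Omega(\kappa\log(1/\varepsilon))$ iterations for *every* sequence of real step sizes. The steps may increase the objective and may depend on the minimizer. The affine invariant rates of Locatello et al. (2018) are therefore optimal over all step size rules, up to an absolute constant. The obstruction is a parity property of nearly planar dictionaries. On smooth convex objectives we prove more: the $1/t$ rate persists even if each iteration may arbitrarily reset a working set containing 49% of the coordinates.

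## 1. Introduction

We study the minimization of a smooth convex function over the span of a symmetric set of atoms $\mathcal A$:

$$\min_{x\in\operatorname{lin}(\mathcal A)} f(x).\tag{1}$$

Matching pursuit (MP) asks a linear minimization oracle (LMO) for the atom best aligned with the negative gradient, and moves along it. For $\mathcal A=\{\pm e_i\}$ this is steepest coordinate descent, and for the Euclidean sphere it is gradient descent. Locatello et al. (2018, Theorems 3 and 5) proved that, with a short step and an LMO of accuracy $\delta$, the error $\varepsilon_t=f(x_t)-f(x^\star)$ satisfies

$$\varepsilon_t\le\frac{2L_{\mathcal A}R_{\mathcal A}^2}{\delta^2(t+1)}\qquad\text{and}\qquad\varepsilon_t\le\Big(1-\delta^2\frac{\mu_{\mathcal A}}{L_{\mathcal A}}\Big)^t\varepsilon_0.\tag{2}$$

Their accelerated method departs from MP considerably. It keeps a second sequence of iterates, updates it along random atoms, and is not affine invariant.

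For gradient descent, no such departure is needed to beat (2): changing the step sizes is enough. A better step size rule for MP would be attractive, since it would keep the single iterate and the one-atom update. We show that no such rule exists. Our contributions are:

- We prove that on every normalized dictionary close to an even number of distinct lines in a plane, MP converges slowly whatever its step sizes are.
- We deduce that both rates in (2) are optimal for steepest coordinate descent on quadratics, in every dimension $n\ge4$. The factor $\delta^2$ is optimal for MP as well.
- We extend the sublinear lower bound to corrective methods with a working set of fewer than $n/2$ coordinates.
- We show that on smooth convex objectives three variables suffice for the lower bound, while with two variables step sizes do achieve the rate $1/t^2$.

**Related Work:** On quadratics, Chebyshev step sizes fully accelerate gradient descent (Young, 1953). Over-relaxation accelerates cyclic coordinate descent on consistently ordered matrices (Young, 1954); see also Peng & Yin (2024) for two blocks. On smooth convex functions, Altschuler & Parrilo (2025) and Grimmer et al. (2023) beat the $1/t$ rate with long steps. The silver schedule achieves $t^{-\log_2(1+\sqrt2)}$. Following a line of work begun by Ma & Chen (2026), Jeong & Hong (2026) proved this rate optimal among predetermined schedules. There the hard function is chosen after the schedule, whereas we fix one function for all step size sequences. Mudrik et al. (2026) also view step coefficients as controls, for methods that use full gradients.

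The closest lower bound for steepest coordinate descent is due to Stich et al. (2017). They give a quadratic on which the standard iteration gains only a constant factor over uniform sampling, complementing the upper bounds of Nutini et al. (2015). Klusowski & Siegel (2023) prove lower bounds for classical MP in terms of the atomic norm of the target. Both works analyze prescribed steps.

Sparsity and oracle lower bounds (Jaggi, 2013; Guzmán & Nemirovski, 2015) allow arbitrary steps, but need the dimension to be at least the number of iterations. Accelerated pursuit (Locatello et al., 2018; Lu et al., 2018) pays off in the opposite regime $t\gg n$. To our knowledge, ours are the first lower bounds in that regime that hold for all step sizes.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\mathcal A}$ for the gauge of $\operatorname{conv}(\mathcal A)$. The constants $L_{\mathcal A}$ and $\mu_{\mathcal A}$ are the supremum and infimum of

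$$2\big[f(y)-f(x)-\langle\nabla f(x),y-x\rangle\big]\big/\|y-x\|_{\mathcal A}^2$$

over distinct $x,y\in\operatorname{lin}(\mathcal A)$. The level set radius is $R_{\mathcal A}=\max\{\|x-x^\star\|_{\mathcal A}:f(x)\le f(x_0)\}$.

## 2. Matching Pursuit with Free Step Sizes

We keep the selection rule of MP and remove every restriction on the step.

> **Algorithm 1: Matching Pursuit with Free Step Sizes**
> 1. **init** $x_0$
> 2. **for** $t=0,1,\dots$
> 3. &emsp; Find $a_t\in\arg\min_{z\in\mathcal A}\langle\nabla f(x_t),z\rangle$
> 4. &emsp; $x_{t+1}:=x_t+\gamma_ta_t$ for any $\gamma_t\in\mathbb R$

A *run* is any sequence that Algorithm 1 can produce, with any resolution of ties. A lower bound for all runs covers line search, over-relaxation, long-step schedules, and random or learned step sizes.

**Approximate linear oracles.** An LMO of accuracy $\delta\in(0,1]$ may return any $a\in\mathcal A$ with $\langle\nabla f(x),a\rangle\le\delta\min_{z\in\mathcal A}\langle\nabla f(x),z\rangle$. The oracle is exact everywhere except in Theorem 3. All proofs are in the appendix.

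### 2.1. Nearly Planar Dictionaries

We start from the setting of Mallat & Zhang (1993), where the atoms have unit length and $x$ is the residual.

**Theorem 1.** *Let $N\ge4$ be even. Let $u_0,\dots,u_{N-1}$ be pairwise non-parallel unit vectors in a plane $E$ of a Euclidean space. There are $C_0,\eta_0>0$, depending only on the $u_j$, with the following property.*

*Let $0<\eta\le\eta_0$, and let $z_j$ be any unit vectors with $\|z_j-u_j\|\le\eta$. Set $\mathcal A=\{\pm z_j\}$ and $f(x)=\frac12\|x\|^2$. If the projection of $x_0$ onto $E$ has norm at most $\eta\|x_0\|$, then every run of Algorithm 1 satisfies*

$$\|x_t\|^2\ge(1-C_0\eta^2)^t\|x_0\|^2\qquad\text{for all }t\ge0.$$

**Discussion.** A very long step is wasted, because the LMO then returns the same atom. What matters is the sequence of lines along which the run moves. The minimum of $f$ on the current line never increases, and it is unchanged exactly when the run switches atoms at a tie.

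Over-relaxation gains speed by building up a large component in the plane $E$, which then permits long moves. A run can try to do this by touring the atoms through ties. For even $N$, one tour reverses the component in $E$ and nearly preserves the orthogonal component. The gains of consecutive tours therefore cancel. The proof turns this cancellation into an exactly conserved linear quantity.

### 2.2. Lower Bounds for Steepest Coordinate Descent

Four lines at angles of $45^\circ$ lead to the Hessian

$$H_\mu=\begin{pmatrix}1&\rho&0&-\rho\\ \rho&1&\rho&0\\0&\rho&1&\rho\\-\rho&0&\rho&1\end{pmatrix},\qquad\rho=\frac{1-\mu}{\sqrt2},\tag{3}$$

whose eigenvalues are $\mu$ and $2-\mu$. The singular matrix $H_0$ belongs to a family that Oswald & Zhou (2017) use to study the cyclic Gauss–Seidel method.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for $n\ge4$ and $\mathcal A=\{\pm e_i\}\subset\mathbb R^n$. For every $\kappa\ge Cn$ there are a quadratic $f$, whose Hessian has unit diagonal, and a point $x_0\ne x^\star$ such that $\kappa/3\le L_{\mathcal A}/\mu_{\mathcal A}\le\kappa$ and every run of Algorithm 1 satisfies*

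$$\varepsilon_t\ge(1-C/\kappa)^t\,\varepsilon_0\qquad\text{for all }t\ge0.$$

*For every $t\ge n$, one of these instances gives $\varepsilon_t\ge L_{\mathcal A}R_{\mathcal A}^2/(8Ct)$ for every run.*

**Relation to Other Selection Rules.** The matrix (3) is easy for other methods. Gradient descent minimizes the quadratic exactly in two steps, of sizes $1/(2-\mu)$ and $1/\mu$. With the odd coordinates listed before the even ones, the matrix is consistently ordered. Cyclic over-relaxation then has spectral radius $1-\Theta(\sqrt\mu)$ (Young, 1954). So once steps are tuned, the steepest rule can be quadratically slower than the cyclic one.

Since the diagonal is constant, Theorem 2 also covers the Gauss–Southwell–Lipschitz and maximum improvement rules discussed by Nutini et al. (2015).

### 2.3. Lower Bounds for Approximate Oracles

**Theorem 3.** *Let $\delta\in(0,1]$ and $\kappa\ge C$. There are a finite dictionary in $\mathbb R^4$, an LMO of accuracy $\delta$, a quadratic with $L_{\mathcal A}/\mu_{\mathcal A}\le\kappa$, and a point $x_0\neq x^\star$ such that every run with this oracle satisfies*

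$$\varepsilon_t\ge(1-C\delta^2/\kappa)^t\,\varepsilon_0\qquad\text{for all }t\ge0.$$

*For every $t\ge\delta^{-2}$, one of these instances gives $\varepsilon_t\ge L_{\mathcal A}R_{\mathcal A}^2/(8C\delta^2t)$ for every run.*

Thus no step size rule improves the dependence of (2) on any of its parameters.

## 3. Corrective Matching Pursuit

A stronger remedy is to revise the coefficients of earlier atoms, as in orthogonal or blended MP (Combettes & Pokutta, 2019). With unlimited memory, exact re-optimization terminates in $n$ iterations. We now consider a working set of $m$ atoms.

> **Algorithm 2: Corrective Pursuit with Memory $m$**
> 1. **init** $x_0$ and $W_{-1}=\emptyset$
> 2. **for** $t=0,1,\dots$
> 3. &emsp; Find $a_t\in\arg\min_{z\in\mathcal A}\langle\nabla f(x_t),z\rangle$
> 4. &emsp; Choose any $W_t\subseteq W_{t-1}\cup\{a_t\}$ with $|W_t|\le m$
> 5. &emsp; Choose any $x_{t+1}\in x_t+\operatorname{lin}(W_t)$

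This includes Algorithm 1, and also exact minimization over the last $m$ atoms. A discarded atom can re-enter only through the LMO.

**Theorem 4.** *Let $\mathcal A=\{\pm e_i\}\subset\mathbb R^n$, $1\le m<n/2$ and $t\ge1$. There are a smooth convex $f$ with a unique minimizer and a point $x_0$ with $\|x_0-x^\star\|_{\mathcal A}=R_{\mathcal A}>0$ such that every run of Algorithm 2 satisfies*

$$\min_{s\le t}\varepsilon_s\ge\Big(1-\frac{2m}n\Big)^2\frac{L_{\mathcal A}R_{\mathcal A}^2}{64t+18n}.$$

**Discussion.** For $m\ll n\ll t$, free steps and corrections together improve (2) by a factor of at most about 128. For $m\le0.49n$ and $t\ge n$ they still gain only a constant factor.

In the hard instance all coordinates must travel from 1 to 0. Whenever a small group runs ahead of the rest, the LMO returns a member of that group. The method receives no other coordinate until it brings the group back.

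The case $m=1$ needs $n\ge3$, and this restriction is necessary.

**Proposition 5.** *Let $\mathcal A=\{\pm e_1,\pm e_2\}$, and let $f$ be convex and smooth on $\mathbb R^2$ with a minimizer $x^\star$. For every $x_0$, every $t\ge1$ and every tie-breaking rule, some step sizes in Algorithm 1 give*

$$\varepsilon_t\le 2L_{\mathcal A}\|x_0-x^\star\|_\infty^2/t^2.$$

The steps in Proposition 5 depend on $x^\star$. The proposition marks the limit of the lower bound and is not meant as an algorithm.

## 4. Conclusions

The affine invariant rates of MP are forced by its selection rule. No choice of steps improves them by more than a constant, even on quadratics. In the convex case the same holds for corrections on any fixed fraction of the coordinates below one half.

Our bounds do not cover momentum, whose direction accumulates all past atoms. We leave open the sharp constants, the range $n/2\le m<n$ for $n>2$, and a strongly convex version of Theorem 4.

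# Appendix

## A. Free Step Sizes

### A.1. Nearly Planar Dictionaries

Constants in $O(\cdot)$ depend only on the $u_j$, and $\eta_0$ is taken small enough in terms of them.

After reordering and changing signs, $u_j$ has angle $\phi_j$ in $E$, where $\phi_0<\dots<\phi_{N-1}<\phi_0+\pi$. Extend the indices to $\mathbb Z$ by

$$\phi_{j+N}=\phi_j+\pi,\qquad u_{j+N}=-u_j,\qquad z_{j+N}=-z_j.$$

Let $\psi_j=\phi_{j+1}-\phi_j\in(0,\pi)$, and let $w_j$ be $u_j$ rotated by $\pi/2$ in $E$. Plane trigonometry gives

$$w_j-w_{j+1}=\tan(\psi_j/2)\,(u_j+u_{j+1}).\tag{4}$$

The first lemma constructs the conserved quantity. It is the only place where parity is used.

**Lemma 6.** *There are vectors $v_j=w_j+O(\eta)$ and scalars $\alpha_j=\cot(\psi_j/2)+O(\eta)$ such that, for all $j$,*

$$\langle v_j,z_j\rangle=0,\qquad v_{j+N}=-v_j,\qquad v_j+v_{j+1}=\alpha_j(z_{j+1}-z_j).$$

*Proof.* Let $S_j$ and $\bar S_j$ be the reflections in the hyperplanes orthogonal to $z_{j+1}-z_j$ and to $u_{j+1}-u_j$. Then $\|S_j-\bar S_j\|=O(\eta)$. Since the atoms have equal length, $S_jz_j=z_{j+1}$ and $\bar S_ju_j=u_{j+1}$. The map $\bar S_j$ fixes $E^\perp$ pointwise and reverses the orientation of $E$, so $\bar S_jw_j=-w_{j+1}$.

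Put $T=S_{N-1}\cdots S_0$, and define $\bar T$ in the same way. Then $Tz_0=-z_0$ and $\bar Tu_0=-u_0$. Because $N$ is even,

$$\bar Tw_0=(-1)^Nw_N=-w_0.$$

Thus $\bar T=-I$ on $E$ and $\bar T=I$ on $E^\perp$.

The symmetric matrix $\Sigma=(T+T^\top)/2$ is within $O(\eta)$ of $\bar T$. By Weyl's inequality it has exactly two negative eigenvalues, both equal to $-1+O(\eta)$. Let $E'$ be the plane spanned by their eigenvectors. It contains $z_0$. It is invariant under $T$, because the orthogonal map $T$ commutes with $\Sigma$.

Let $v_0\in E'$ be a unit vector orthogonal to $z_0$. Then $Tv_0=\pm v_0$, and the sign is negative since $\langle v_0,\Sigma v_0\rangle<0$. Hence $\bar Tv_0+v_0=O(\eta)$, which says that $v_0$ is within $O(\eta)$ of $E$. Also $\langle v_0,u_0\rangle=O(\eta)$. After choosing its sign, $v_0=w_0+O(\eta)$.

Define $v_{j+1}=-S_jv_j$ for $0\le j<N$. By induction, $v_j\perp z_j$ and $v_j=w_j+O(\eta)$. Moreover $v_N=Tv_0=-v_0$. As $S_{j+N}=S_j$, the recursion extends to all $j$ with $v_{j+N}=-v_j$. Finally,

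$$v_j+v_{j+1}=v_j-S_jv_j=\frac{2\langle v_j,z_{j+1}-z_j\rangle}{\|z_{j+1}-z_j\|^2}\,(z_{j+1}-z_j).$$

The coefficient equals $\sin\psi_j/(1-\cos\psi_j)+O(\eta)=\cot(\psi_j/2)+O(\eta)$. ∎

For a point $x$, define

$$g_j=\langle x,z_j\rangle,\qquad V_j=\langle x,v_j\rangle,\qquad\Lambda_j=\|x\|^2-g_j^2.$$

Both $V_j$ and $\Lambda_j$ are unchanged by any step along $z_j$. Both $V_j^2$ and $\Lambda_j$ depend only on $j$ modulo $N$. For the matrix (3), $V_j$ is a multiple of $g_{j+1}-g_{j+2}+g_{j+3}$.

**Lemma 7.** *There are constants $K\ge2$ and $B$ with the following property. Let $x$ be any point, and let $k$ satisfy $g_k=M:=\max_j|g_j|$.*

*(i) If $M>K\eta\|x\|$, then $0\le\Lambda_j-\Lambda_k\le4(V_j^2-V_k^2)$ for all $j$.*

*(ii) If $M\le K\eta\|x\|$, then $\Lambda_k\ge(1-B\eta^2)\|x\|^2$ and $V_k^2\le B\eta^2\Lambda_k$.*

*Proof.* Let $\bar x$ be the projection of $x$ onto $E$. Put $\bar g_j=\langle x,u_j\rangle$ and $\bar V_j=\langle x,w_j\rangle$. These differ from $g_j$ and $V_j$ by $O(\eta\|x\|)$. As the $u_j$ span $E$,

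$$\bar g_j^2+\bar V_j^2=\|\bar x\|^2,\qquad\|\bar x\|=O(M+\eta\|x\|).\tag{5}$$

*(i)* Here $\eta\|x\|\le M/K$. Since $\Lambda_j-\Lambda_k=M^2-g_j^2\ge0$, we must show that

$$V_j^2-V_k^2\ge\tfrac14(M^2-g_j^2).\tag{6}$$

The polygon $Q=\operatorname{conv}\{u_j:j\in\mathbb Z\}$ has $2N$ vertices. The midpoints of its diagonals are interior points, so they lie in $(1-c)Q$ for some constant $c\in(0,1)$. If $j\not\equiv k,k\pm1\pmod{2N}$, this gives $\bar g_j+\bar g_k\le2(1-c)\max_i\bar g_i$. For $K$ large it follows that

$$g_j\le(1-2c)M+O(M/K)\le(1-c)M.\tag{7}$$

Suppose first that $j\not\equiv k,k\pm1\pmod N$. Applying (7) to $j$ and to $j+N$ gives $M^2-g_j^2\ge cM^2$. By (5),

$$V_j^2-V_k^2=M^2-g_j^2+O(M^2/K).$$

This yields (6) for $K$ large.

Now let $j=k\pm1$, and let $l=\min\{j,k\}$. Applying (7) to $j+N$ gives $M+g_j\ge cM$. Lemma 6 gives the exact factorization

$$V_j^2-V_k^2=(M-g_j)\,\alpha_l\,(V_l-V_{l+1}).$$

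By (4) and the estimate for $\alpha_l$,

$$\alpha_l(V_l-V_{l+1})=M+g_j+O(M/K+\eta M)\ge\tfrac14(M+g_j)$$

for $K$ large and $\eta$ small. Since $M-g_j\ge0$, we obtain (6). The case $j\equiv k$ is trivial.

*(ii)* With $K$ now fixed, $\Lambda_k\ge(1-K^2\eta^2)\|x\|^2\ge\frac12\|x\|^2$ for small $\eta$. By (5), $|V_k|=O(\eta\|x\|)$. Both claims follow for a large enough $B$. ∎

**Proof of Theorem 1.** Assume $4B\eta_0^2<1$, and put $C_0=4B$. Consider any run, and write $a_t=-z_{k_t}$. Then $k_t$ maximizes $g_k$ at $x_t$. Let

$$\lambda_t=\Lambda_{k_t}(x_t),\qquad\nu_t=V_{k_t}(x_t)^2,\qquad\lambda_{-1}=\|x_0\|^2.$$

For $t\ge1$, the point $x_t$ lies on the line used in step $t-1$. Therefore

$$\Lambda_{k_{t-1}}(x_t)=\lambda_{t-1},\qquad V_{k_{t-1}}(x_t)^2=\nu_{t-1}.$$

In particular, $\|x_t\|^2\ge\lambda_{t-1}$ for all $t\ge0$. We prove by induction that

$$\nu_t\le B\eta^2\lambda_t\qquad\text{and}\qquad\lambda_t\ge(1-C_0\eta^2)\lambda_{t-1}.\tag{8}$$

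If $x_t$ is in case (ii) of Lemma 7, both claims are immediate. This covers $t=0$, where $M\le2\eta\|x_0\|$.

Otherwise, apply case (i) with $j=k_{t-1}$. The decrease $D=\lambda_{t-1}-\lambda_t$ satisfies $0\le D\le4(\nu_{t-1}-\nu_t)$. Hence $D\le4\nu_{t-1}\le C_0\eta^2\lambda_{t-1}$, and

$$\nu_t\le\nu_{t-1}-D/4\le B\eta^2(\lambda_{t-1}-D)=B\eta^2\lambda_t.$$

This proves (8). We conclude that $\|x_t\|^2\ge\lambda_{t-1}\ge(1-C_0\eta^2)^t\|x_0\|^2$. ∎

### A.2. Steepest Coordinate Descent

For $j=0,\dots,3$, let $u_j=(\cos\frac{j\pi}4,\sin\frac{j\pi}4)$, and define

$$z_j=(\sqrt{1-\mu}\,u_j,\ \sqrt\mu\,e_{j+1})\in\mathbb R^2\oplus\mathbb R^4.$$

These unit vectors have Gram matrix $H_\mu$ and satisfy $\|z_j-u_j\|^2\le2\mu$.

The map $y\mapsto\sum_jy_{j+1}z_j$ turns a run of steepest coordinate descent on $q(y)=\frac12y^\top H_\mu y$ into a run of MP on $\frac12\|x\|^2$, with the same objective values. The vector $\xi=(\sqrt2,-1,0,1)$ satisfies $\sum_j\xi_{j+1}u_j=0$, so its image is orthogonal to the plane $\mathbb R^2$.

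By Theorem 1, there are absolute constants $C_1\ge1$ and $0<\mu_0\le1/(2C_1)$ such that every run from $\xi$ satisfies

$$q(y_t)\ge(1-C_1\mu)^tq(\xi)\qquad\text{whenever }0<\mu\le\mu_0.\tag{9}$$

We set $C=20/\mu_0$, so that $C\ge40C_1$.

**Proof of Theorem 2.** Let $\mu=n/\kappa\le\mu_0$ and $b=\lfloor n/4\rfloor\ge n/7$. Let $H$ be block diagonal, with $b$ copies of $H_\mu$ and the identity on the remaining coordinates. Take $f(x)=\frac12x^\top Hx$ and $x_0=(\xi,\dots,\xi,0)$.

For a convex quadratic, $L_{\mathcal A}=\max_{z\in\mathcal A}z^\top Hz$, which here equals 1. Since $\|x\|_1^2\le n\|x\|^2$, we have $\mu_{\mathcal A}\ge\mu/n=1/\kappa$. Testing on $x_0$ gives

$$\mu_{\mathcal A}\le\frac{4\mu}{b(2+\sqrt2)^2}\le\frac3\kappa.$$

A globally steepest coordinate is also steepest within its block. So each block performs a run of its own, to which (9) applies. In particular the gradient never vanishes, and the remaining coordinates are never selected.

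If block $r$ has received $t_r$ of the $t$ steps, Jensen's inequality gives

$$\frac{\varepsilon_t}{\varepsilon_0}\ge\frac1b\sum_r(1-C_1\mu)^{t_r}\ge(1-C_1\mu)^{t/b}\ge e^{-14C_1t/\kappa}\ge(1-C/\kappa)^t.$$

For the last claim take $\kappa=2Ct$, so that $\varepsilon_t\ge\varepsilon_0/2$. Strong convexity gives $\varepsilon_0\ge\mu_{\mathcal A}R_{\mathcal A}^2/2$. Hence $\varepsilon_t\ge L_{\mathcal A}R_{\mathcal A}^2/(4\kappa)$. ∎

### A.3. Approximate Oracles

**Proof of Theorem 3.** Let $\mu=20\delta^2/\kappa\le\min\{\mu_0,\delta^2\}$, and take $f=q$ and $x_0=\xi$. The matrix $P=I-H_0/2$ is an orthogonal projection, and

$$H_\mu=(2-\mu)(I-P)+\mu P,\qquad\|Pe_j\|^2=\tfrac12,\qquad\|Pe_j\|_1\le2.$$

Define $\mathcal A=\{\pm e_j\}\cup\{\pm Pe_j/(2\delta)\}$. Every atom has $\ell_1$ norm at most $1/\delta$. So the oracle that returns a steepest signed coordinate has accuracy $\delta$. Its runs satisfy (9), and $C_1\mu\le C\delta^2/\kappa$.

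It remains to bound the condition number. The new atoms have curvature $\mu/(8\delta^2)\le1$, so $L_{\mathcal A}=1$. Writing $x=(I-P)x+\sum_j(Px)_jPe_j$ gives

$$\|x\|_{\mathcal A}\le2\|(I-P)x\|+4\delta\|Px\|.$$

By Cauchy–Schwarz,

$$\|x\|_{\mathcal A}^2\le(4+16\delta^2/\mu)\,x^\top H_\mu x\le\kappa\,x^\top H_\mu x.$$

Thus $\mu_{\mathcal A}\ge1/\kappa$. The sublinear bound follows as in Theorem 2, with $\kappa=2C\delta^2t$. ∎

## B. Corrective Matching Pursuit

### B.1. The Hard Function

Let $\Delta=n-2m$, $c=\Delta/2$ and $0<\theta\le1$. Define

$$G=\Big\{g\in\mathbb R^n:\ g_i\le1\text{ for all }i,\ \Big|\sum_ig_i\Big|\le c\Big\},\qquad f(x)=\max_{g\in G}\Big[\langle g,x\rangle-\frac\theta2\|g\|^2\Big].$$

This is the Moreau envelope of a support function, a standard device that Ma & Chen (2026) also use. The choice of $G$ builds on the classical fact that coordinate descent can stall at a kink (see Tseng, 2001).

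The set $G$ is compact and convex, with $0$ in its interior. Hence $f$ is convex, $f(0)=0$, and $f>0$ elsewhere. Its gradient is the projection of $x/\theta$ onto $G$, so $L_{\mathcal A}\le1/\theta$. By the optimality conditions of this projection, there is a scalar $\tau=\tau(x)$ with

$$\nabla_if(x)=\min\{1,(x_i-\tau)/\theta\}.\tag{10}$$

Put $d=\lceil\Delta/4\rceil$.

**Lemma 8.** *If fewer than $m+d$ entries of $x$ are at most $\min_ix_i+2\theta$, then every steepest coordinate is a minimal entry of $x$.*

*Proof.* Let $g=\nabla f(x)$, and suppose that $g_i\ge-1$ for all $i$. With $I=\{i:g_i<1\}$ we have $c\ge\sum_ig_i\ge n-2|I|$. So $|I|\ge m+\Delta/4$, and therefore $|I|\ge m+d$.

By (10), all entries of $x$ are at least $\tau-\theta$, and those in $I$ are below $\tau+\theta$. This contradicts the hypothesis.

Hence $\min_ig_i<-1$. As $g_i\le1$ for all $i$, the steepest coordinates are those that minimize $g_i$. By (10) they minimize $x_i$. ∎

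**Lemma 9.** *In every run of Algorithm 2 from $x_0=(1,\dots,1)$, at least $n-m$ entries of $x_t$ are at least $1-2\theta\lceil t/d\rceil$.*

*Proof.* Identify atoms with their coordinates, and let $i_t$ be the coordinate returned at step $t$. For $r\ge0$, put

$$\ell_r=1-2\theta r,\qquad F_t^r=W_{t-1}\cup\{i:x_{t,i}<\ell_r\}.$$

Only coordinates in $W_t\subseteq W_{t-1}\cup\{i_t\}$ move at step $t$. Therefore

$$F_{t+1}^r\subseteq F_t^r\cup\{i_t\}.\tag{11}$$

We show by induction on $r$ that $|F_t^r|\le m$ for all $t\le rd$. This implies the lemma. The case $r=0$ holds because $F_0^0=\emptyset$.

Assume the claim for $r$. Since $F_t^{r+1}\subseteq F_t^r$, it holds for $r+1$ up to time $rd$. Now let $rd\le t<(r+1)d$, and suppose that $|F_t^{r+1}|\le m$. By (11), $|F_t^r|\le m+d-1$. There are two cases.

- If no entry of $x_t$ is below $\ell_{r+1}$, then $F_{t+1}^{r+1}=W_t$.
- Otherwise $\min_ix_{t,i}+2\theta<\ell_r$, so every entry within $2\theta$ of the minimum belongs to $F_t^r$. By Lemma 8, $i_t$ is a minimal entry, and hence $i_t\in F_t^{r+1}$. Then (11) gives $F_{t+1}^{r+1}\subseteq F_t^{r+1}$.

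In both cases $|F_{t+1}^{r+1}|\le m$. ∎

**Proof of Theorem 4.** We first compute the radius. For $g\in G$ with $S=\sum_ig_i$,

$$\langle g,x_0\rangle-\frac\theta2\|g\|^2\le S-\frac{\theta S^2}{2n}\le c-\frac{\theta c^2}{2n}.$$

This bounds $f(x_0)$. For any $x$, choosing $g=\frac cn\operatorname{sign}(x)\in G$ gives

$$f(x)\ge\frac cn\|x\|_1-\frac{\theta c^2}{2n}.$$

So $f(x)\le f(x_0)$ implies $\|x\|_1\le n$. Thus $R_{\mathcal A}=n=\|x_0\|_1$.

Let $s\le t$. By Lemma 9, there is a set $J$ of $n-m$ coordinates on which $x_s$ is at least $1-2\theta(4t/\Delta+1)$. Choose $g=\frac c{n-m}\mathbf 1_J\in G$. Since $c/(n-m)\le\frac12$,

$$f(x_s)\ge c\Big(1-\theta\Big(\frac{8t}\Delta+\frac94\Big)\Big).$$

Take $1/\theta=16t/\Delta+9/2$. Then $f(x_s)\ge\Delta/4$, while $L_{\mathcal A}R_{\mathcal A}^2\le n^2(32t+9\Delta)/(2\Delta)$. Therefore

$$\varepsilon_s\ge\frac{\Delta^2}{n^2}\cdot\frac{L_{\mathcal A}R_{\mathcal A}^2}{64t+18\Delta}.$$

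The theorem follows because $\Delta\le n$. ∎

### B.2. Two Variables

**Proof of Proposition 5.** Translate so that $x^\star=0$ and $f(0)=0$. Let $h=\|x_0\|_\infty/t$. We aim for a point with $f\le2L_{\mathcal A}h^2$, and take zero steps once we reach one.

Suppose the LMO returns coordinate $i$. Let $a$ be the absolute value of the other coordinate $j$. If $a\le h$, set coordinate $i$ to zero. The new value is at most $L_{\mathcal A}h^2/2$, and we are done.

Otherwise, minimize $f$ along coordinate $i$ over the interval $[-(a-h),a-h]$. Call the result $y$, and put $g=\nabla f(y)$. Optimality gives $g_iy_i=-|g_i|(a-h)$.

If $|g_i|\ge|g_j|$, convexity and smoothness give

$$f(y)\le\langle g,y\rangle\le|g_j|a-|g_i|(a-h)\le|g_i|h\le h\sqrt{2L_{\mathcal A}f(y)}.$$

So $f(y)\le2L_{\mathcal A}h^2$, and we are done.

If $|g_i|<|g_j|$, the LMO must return $j$ next, and the new value of $a$ is at most $a-h$. Initially $a\le th$, so this case occurs at most $t-1$ times. ∎
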